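# An Elementary Proof That Minimal Reachability Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the smallest set of nodes of an $n$-dimensional linear system whose actuation makes a given state reachable. Jadbabaie, Olshevsky, Pappas, and Tzoumas showed that, unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial algorithm approximates this set within a factor $2^{\Omega(\log^{1-\delta}n)}$, for any fixed $\delta\in(0,1)$, even if it may miss the target by a polynomial distance. Their proof rests on the hardness of variable selection, and through it on the PCP theorem and parallel repetition. We prove their theorem by a short deterministic reduction from Exact Cover that uses none of these results. The allowed distance from the target is $\sqrt n/3$.

## I. Introduction

Two basic questions arise when actuators are placed in a network:

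- *(Controllability)* How few nodes suffice to steer the system between every two states? [1]
- *(Reachability)* How few nodes suffice to steer it from one given state to another? [2]

The first can be answered within a factor $O(\log n)$ in polynomial time [1]. For the second, Jadbabaie, Olshevsky, Pappas, and Tzoumas [3] ruled out even the factor $2^{\Omega(\log^{1-\delta}n)}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. See [4] for a recent survey.

The reduction in [3] transfers an approximation gap from the variable selection problem. That gap is a theorem of Foster, Karloff, and Thaler [5], whose proof combines the PCP theorem, Raz's parallel repetition theorem, and a random set system. Other sources of a gap for sparse real vectors also take substantial work. The classical results [6], [7] rely on probabilistically checkable proofs. Bhattiprolu, Guruswami, Lee, and Ren [8] avoid these, but over the reals they need a randomized gadget, analyzed by chaining and Littlewood–Offord estimates. A recent preprint of Hair and Sahai [9] obtains a much larger gap by an argument involving low-degree testing.

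Here we create the gap directly.

> **Contribution 1.** We prove the inapproximability theorem of [3], under the same hypothesis, from the NP-completeness of Exact Cover. The only other ingredients are Bertrand's postulate, the usual description of the reachability space, and elementary linear algebra.

Several ideas are borrowed. The plan of linearizing quadratic equations, detecting rank one through sparsity, and then taking tensor powers with a distinguished coordinate is that of [8]. Checking a product by a table of indicator variables with prescribed moments comes from Austrin and Khot [10], who work over finite fields. Such tables also appear in the lattice reductions that began with OpenAI's 2026 work on the closest vector problem; see [11, Sec. 4.2]. Reducing a Vandermonde matrix modulo a prime is a classical device, used for hardness results in [12]. Repeating coordinates to enlarge the tolerated error appears in [5].

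We add two things. First, applying the table test to linear forms with small integer coefficients gives a gap over the reals with no probabilistic argument. Second, we choose the system matrix so that a single actuator supplies an entire prescribed subspace. This replaces the stacked matrix of [3] and preserves the optimum exactly. As a by-product, if one assumes the main coding theorem of [9], then the factor $n^{1-\epsilon}$ is NP-hard to achieve for each fixed $\epsilon\in(0,1)$, which answers the closing question of [3]. Contribution 1 does not use [9].

Section II defines the problem, Section III states the results, Section IV proves them, and Section V concludes.

## II. Minimal Reachability Problem

**System.** For a set $\mathcal S\subseteq\{1,\dots,n\}$ of *actuated nodes*, consider

$$\dot x(t)=Ax(t)+\mathbb I(\mathcal S)Bu(t),\qquad x(t_0)=x_0\in\mathbb R^n, \tag{1}$$

where $\mathbb I(\mathcal S)$ is the diagonal zero-one matrix whose ones are indexed by $\mathcal S$. We say that $\mathcal S$ *reaches* a state $\widehat x$ if some input $u$ gives $x(t_1)=\widehat x$. ◀

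**Problem 1 (Minimal Reachability).** Given rational $A,B,x_0,x_1$ and times $t_0<t_1$, find a smallest set $\mathcal S^\star$ that reaches $x_1$.

## III. Inapproximability of Minimal Reachability

We use the notion of approximation from [3]. Logarithms are to base 2.

**Definition 1 (Approximation).** An algorithm for Problem 1 is *$(\Delta_1(n),\Delta_2(n))$-approximate* if its output $\mathcal S$ satisfies two conditions:

- $\mathcal S$ reaches some $\widehat x$ with $\|\widehat x-x_1\|_2\le\Delta_1(n)$;
- $|\mathcal S|\le\Delta_2(n)\,|\mathcal S^\star|$.

A randomized algorithm must achieve this with probability at least $2/3$. ◀

**Definition 2 (Quasi-polynomial time).** A running time is *quasi-polynomial* if it is $2^{O(\log^c L)}$ on inputs of length $L$, for a constant $c$. ◀

The instances we construct have length polynomial in $n$, so one may read $n$ for $L$.

**Theorem 1 (Inapproximability; cf. [3, Theorem 1]).** *Fix $\delta\in(0,1)$, and consider the instances of Problem 1 in which*

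- *$x_0=0$;*
- *$x_1=[1,\dots,1,0,\dots,0]^\top$;*
- *$B=I$.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no quasi-polynomial algorithm, deterministic or randomized, is $\big(\sqrt n/3,\;2^{\log^{1-\delta}n}\big)$-approximate on these instances. For deterministic algorithms, the hypothesis $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ suffices.*

**Remark 1.** The theorem in [3] asks for some polynomial $\Delta_1$, with fractional exponents allowed. The value $\sqrt n/3$ is best possible up to a constant factor, because the empty set already comes within $\sqrt n$ of $x_1$. ◀

**Remark 2.** The theorem in [3], like Theorem 1, places no condition on $A$. The matrices built in its proof are zero-one and satisfy $A^2=0$. Ours have rational entries with polynomially many bits, and we do not recover those two additional features. ◀

The next statement is separate from Theorem 1 and depends on a preprint.

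**Corollary 1.** *Assume [9, Theorem 1.6], recalled in Section IV-E, and fix $\epsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm is $(\sqrt n/3,\,n^{1-\epsilon})$-approximate on the instances of Theorem 1.*

## IV. Proof of Inapproximability

We write $\mathbf 1_m$ and $\mathbf 0_m$ for the all-ones and zero vectors in $\mathbb R^m$, $e_i$ for the standard basis vectors, and $\|y\|_0$ for the number of nonzero entries of $y$.

### A. Reachability Space

For $x_0=0$ and $B=I$, the states reached by $\mathcal S$ form the subspace [13, Ch. 6]

$$\mathcal R(\mathcal S)=\operatorname{span}\{A^je_i:\ i\in\mathcal S,\ 0\le j<n\}. \tag{2}$$

### B. Exact Cover and Sparse Vectors

**Problem 2 (Exact Cover).** Given $C\in\{0,1\}^{N\times N}$, decide whether $C\xi=\mathbf 1_N$ for some $\xi\in\{0,1\}^N$. Such a $\xi$ is called a *cover*.

Problem 2 is NP-complete [14]. Any instance can be made square by repeating rows or adding zero columns.

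The link between Problems 1 and 2 is the following quantity. For a subspace $V\subseteq\mathbb R^l$, let

$$\sigma(V)=\min\{\|y\|_0:\ y\in V,\ y_1\neq0\},$$

with $\min\emptyset=\infty$. Subspaces are represented by bases of integer vectors. Gaussian elimination computes such a basis from integer defining equations in polynomial time.

### C. Sketch of Proof of Theorem 1

If a matrix $X$ with diagonal $\xi$ equals $\xi\xi^\top$, then $\xi$ is zero-one. We test the identity $a^\top Xb=(a^\top\xi)(b^\top\xi)$ with a table of variables, one for each possible pair of values of the two factors. Linear equations will ensure that the table has a nonzero entry, and that it has at least two if the identity fails.

Testing the entries of $X$ one at a time gives too small a gap, since a false solution may fail only one test. Vandermonde vectors $a,b$ make most tests fail, but they need exponentially large tables. Reducing these vectors modulo a prime keeps the first property and makes the tables small. This gives a gap of $3/2$ in $\sigma$ (Lemma 1). Tensor powers enlarge the gap (Lemma 2), and a shift matrix turns $\sigma$ into a number of actuators (Lemma 3).

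### D. Proof of Theorem 1

**Lemma 1 (Creating a gap).** *From $C$ one can compute, in polynomial time, an integer $k$ and a subspace $V\subseteq\mathbb R^s$ with $2k\le s=O(N^8)$ such that $\sigma(V)\le k$ if $C$ has a cover, and $\sigma(V)\ge 3k/2$ otherwise.*

*Proof.* By Bertrand's postulate there is a prime $q$ with $5N^2\le q\le10N^2$, which we find by trial division. For $p=1,\dots,q$, define $a_p,b_p\in\{0,\dots,q-1\}^N$ by

$$(a_p)_i=p^{\,i}\bmod q,\qquad (b_p)_j=p^{\,Nj}\bmod q,\qquad 0\le i,j<N.$$

The coordinates of $\mathbb R^s$ are:

- a scalar $\tau$, listed first;
- the entries of an $N\times N$ matrix $X$, whose diagonal we denote by $\xi$;
- for each $p$, a table of entries $z_p(\alpha,\beta)$ indexed by integers $0\le\alpha,\beta<Nq$.

Let $V$ be the solution space of the linear equations $C\xi=\tau\mathbf 1_N$ and

$$\sum_{\alpha,\beta}z_p(\alpha,\beta)\,(1,\ \alpha,\ \beta,\ \alpha\beta)=\big(\tau,\ a_p^\top\xi,\ b_p^\top\xi,\ a_p^\top Xb_p\big),\qquad p=1,\dots,q. \tag{3}$$

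Set $k=1+N^2+q$. Then $s=1+N^2+N^2q^3$ satisfies $2k\le s=O(N^8)$.

Suppose $\xi$ is a cover. Take $\tau=1$ and $X=\xi\xi^\top$, and let each table $z_p$ be the indicator of the pair $(a_p^\top\xi,\,b_p^\top\xi)$. This vector lies in $V$ and has at most $k$ nonzero entries.

Suppose there is no cover. Take any vector of $V$ with $\tau\ne0$, and scale it so that $\tau=1$. By (3), each table sums to 1, so it has a nonzero entry. If $z_p$ has only one, that entry equals 1, and (3) gives

$$a_p^\top\big(X-\xi\xi^\top\big)b_p=0. \tag{4}$$

View (4) as a linear equation in the $N^2$ entries of $X-\xi\xi^\top$. Its coefficients are integers congruent modulo $q$ to $p^{\,i+Nj}$, that is, to $1,p,\dots,p^{N^2-1}$. The determinant of any $N^2$ such equations is therefore congruent to a Vandermonde determinant with distinct nodes modulo $q$, so it is a nonzero integer.

Hence, if $N^2$ tables had only one nonzero entry, we would have $X=\xi\xi^\top$. Then $\xi_i=\xi_i^2$ for all $i$, and $\xi$ would be a cover. So at most $N^2-1$ tables have one nonzero entry, and the others have at least two. Counting $\tau$ as well, the vector has at least $2q-N^2+2$ nonzero entries. This is at least $3k/2$ because $q\ge5N^2$. ∎

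For subspaces $V$ and $V'$, let $V\otimes V'$ be the span of the matrices $yy'^\top$ with $y\in V$ and $y'\in V'$. We read each matrix row by row as a vector, so that its top-left entry comes first. The Kronecker product of bases of $V$ and $V'$ is a basis of $V\otimes V'$. The next fact is proved in the same way as the product rule for the distance of linear codes.

**Lemma 2 (Enlarging the gap).** $\sigma(V\otimes V')=\sigma(V)\,\sigma(V')$.

*Proof.* The matrices $yy'^\top$ give the upper bound. Conversely, let $Y\in V\otimes V'$ have $Y_{11}\neq0$. The first column of $Y$ lies in $V$, so it has at least $\sigma(V)$ nonzero entries. Each of these begins a row that lies in $V'$, and that row has at least $\sigma(V')$ nonzero entries. ∎

**Lemma 3 (Passing to reachability).** *From a subspace $V\subseteq\mathbb R^l$ one can compute, in polynomial time, a rational $n\times n$ matrix $A$ with $n=3l$ such that, for $x_0=0$, $B=I$, and $x_1=[\mathbf 1_{2l}^\top,\mathbf 0_l^\top]^\top$:*

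1. *if $\sigma(V)<\infty$, some set of $\sigma(V)$ nodes reaches $x_1$;*
2. *no set of fewer than $\min\{\sigma(V),l\}$ nodes reaches a state within distance $\sqrt n/3$ of $x_1$.*

*Proof.* Let the columns of the integer matrix $G\in\mathbb Z^{l\times r}$ be the given basis of $V$, and let the integer $\gamma\ge1$ bound the absolute values of its entries. Set

$$K=(l\gamma)^l,\qquad \varphi(y)=\begin{pmatrix}y_1\mathbf 1_{2l}\\ lK\,y\end{pmatrix},\qquad W=\varphi(V).$$

The images under $\varphi$ of the columns of $G$ form a basis $w_1,\dots,w_r$ of $W$. The vector $w_0=e_{2l+1}$ is not in $W$, since entry $2l+1$ of $\varphi(y)$ is $lK$ times its first entry. So $F=[w_0,\dots,w_r]$ has independent columns, and we can define

$$A=[w_1,\dots,w_r,\mathbf 0_n]\,(F^\top F)^{-1}F^\top .$$

Since $K$ has polynomially many bits, this takes polynomial time. The matrix $A$ has range $W$ and acts as the shift $w_0\mapsto w_1\mapsto\dots\mapsto w_r\mapsto0$. By (2),

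$$\mathcal R(\mathcal S)\subseteq W+\operatorname{span}\{e_i:i\in\mathcal S\},\quad\text{with equality if }2l+1\in\mathcal S. \tag{5}$$

*Statement 1.* Take $y\in V$ with $y_1=1$ and $\|y\|_0=\sigma(V)$. The set $\mathcal S=\{2l+i:y_i\ne0\}$ contains $2l+1$, and $x_1$ agrees with $\varphi(y)$ outside $\mathcal S$. By (5), $\mathcal S$ reaches $x_1$.

*Statement 2.* Let $|\mathcal S|<\min\{\sigma(V),l\}$, and put $T=\{i\in\{1,\dots,l\}:2l+i\notin\mathcal S\}$. A vector of $V$ that vanishes on $T$ has fewer than $\sigma(V)$ nonzero entries, so its first entry is zero. The first row of $G$ is therefore a linear combination of the rows indexed by $T$.

Use only a maximal independent subset of those rows. By Cramer's rule, the coefficients $c_i$ are then ratios of integer minors of $G$, so $|c_i|\le l!\,\gamma^l\le K$. By the Cauchy–Schwarz inequality, every $y\in V$ satisfies

$$y_1^2=\Big(\sum_{i\in T}c_iy_i\Big)^2\le lK^2\sum_{i\in T}y_i^2. \tag{6}$$

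Now let $\widehat x\in\mathcal R(\mathcal S)$. By (5), $\widehat x$ agrees outside $\mathcal S$ with $\varphi(y)$ for some $y\in V$. At least $l$ of the first $2l$ nodes lie outside $\mathcal S$, so (6) gives

$$\|\widehat x-x_1\|_2^2\ \ge\ l(1-y_1)^2+l^2K^2\sum_{i\in T}y_i^2\ \ge\ l(1-y_1)^2+l\,y_1^2\ \ge\ \frac l2\ >\ \frac n9. \qquad ∎$$

*Proof of Theorem 1.* Given $C$, take $V$, $k$, and $s$ from Lemma 1, and let $d=\lceil(\log N)^{1/\delta}\rceil$. Apply Lemma 3 to $V^{\otimes d}\subseteq\mathbb R^{l}$, where $l=s^d\ge(3k/2)^d$. The basis of $V^{\otimes d}$ has entries of $d\cdot\mathrm{poly}(N)$ bits, so the instance is built in time polynomial in $n=3s^d$, which is quasi-polynomial in $N$.

Since $\log N\le d^{\delta}$, we have $\log n=O(d^{1+\delta})$, and hence $\log^{1-\delta}n=O(d^{1-\delta^2})=o(d)$. For all large $N$, therefore,

$$2^{\log^{1-\delta}n}<(3/2)^d. \tag{7}$$

Let $\mathcal S$ be the output of a $(\sqrt n/3,\,2^{\log^{1-\delta}n})$-approximate algorithm. By Lemmas 1–3:

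- if $C$ has a cover, then $|\mathcal S^\star|\le k^d$, so $|\mathcal S|<(3k/2)^d$ by (7);
- if $C$ has no cover, then $\sigma(V^{\otimes d})\ge(3k/2)^d$, so $|\mathcal S|\ge(3k/2)^d$.

Thus $|\mathcal S|$ decides Exact Cover. If the algorithm is quasi-polynomial, the whole procedure is quasi-polynomial in $N$. The reduction uses no randomness, so it places NP in $\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ if the algorithm is deterministic, and in $\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$ if it is randomized. ∎

### E. Proof of Corollary 1

For an integer matrix $H$ with $l$ columns, let $\mu$ be the least value of $\|y\|_0$ over nonzero vectors $y$ in its real kernel $V$. The real case of [9, Theorem 1.6] states the following. For each fixed $\eta\in(0,1)$, given $H$ and a positive integer $R$, it is NP-hard under deterministic reductions to distinguish $\mu\le R$ from $\mu>l^{1-\eta}R$.

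Take $\eta=\epsilon/2$. The case $V=\{0\}$ is easy to recognize, so assume $\mu\le l$. For each $i$, swap coordinates $1$ and $i$ of $V$, apply Lemma 3, and run the supposed algorithm. The least of the $l$ values of $\sigma$ is $\mu$, so the smallest set returned has size between $\mu$ and $(3l)^{1-\epsilon}\mu$. For large $l$ we have $(3l)^{1-\epsilon}\le l^{1-\eta}$, so this size distinguishes the two cases in polynomial time. ∎

## V. Concluding Remarks

The inapproximability theorem of [3] follows from Exact Cover by a Vandermonde determinant, a tensor power, and a shift matrix. With a constant exponent $d$, the same reduction runs in polynomial time and shows that every constant approximation factor is NP-hard, still with error $\sqrt n/3$.

We end with a question. The tensor power is the only step that takes more than polynomial time, and it is what keeps our gap below $n^c$. Corollary 1 passes this barrier by relying on the much longer argument of [9]. Can a polynomial gap over the reals be obtained by an argument as short as that of Lemma 1?
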